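\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Cosi}{C_{\text{\tiny TPIR-OSI}}}
\allowdisplaybreaks

\begin{document}
\title{On the Capacity of $T$-Private Information Retrieval\\ when Only the Side Information is Private}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user holds $M$ of the $K$ messages replicated on $N$ databases and retrieves a uniformly chosen message that it lacks. We ask what this costs if the indices of the cached messages must be perfectly hidden from any $T<N$ colluding databases, while no privacy is required for the demand. We consider one-round schemes, linear or not, whose queries and answer lengths do not depend on the message contents, and we count the expected download. For $M\ge 24(T-1)(N-T+1)$ we show that the capacity is $1-\frac{T-1}{N}+O(\frac MK)$, with an implied constant that depends only on $T$. When the demand and the side information are hidden jointly, the limit as $M/K\to0$ is known to be $1-\frac TN$, so the saving is exactly one colluding database. Some lower bound on $M$ is necessary for this formula. For $T=1$ we show that the capacity equals $1-\frac MK$ if $K\ge(N+2)M$, exceeds $1-\frac MK$ if $K\le (N+1)M$, and equals $1-\frac{\min\{N,K-2\}}{NK}$ if $M=1$.
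\end{abstract}

\section{Introduction}
In private information retrieval (PIR) \cite{Chor}, a user downloads one of $K$ messages from $N$ replicated databases without disclosing which one. The capacity is the largest possible ratio of message size to download. Put $\Psi(A,B)=(1+A+\cdots+A^{B-1})^{-1}$. Sun and Jafar showed that the capacity is $\Psi(1/N,K)$ \cite{SJ}, and that it becomes $\Psi(T/N,K)$ for TPIR, where any $T$ databases may collude \cite{SJT}.

Kadhe et al.\ \cite{Kadhe} gave the user $M$ messages as side information. There are then two things to hide, the desired index $\bm\Theta$ and the set $\bm S$ of cached indices. For a single database they found the capacity when $\bm\Theta$ alone is private and when the pair $(\bm\Theta,\bm S)$ is private. Chen, Wang and Jafar \cite{CWJ} solved the second problem, called TPIR-PSI, for all $N$ and $T$. Its capacity is $\Psi(T/N,K-M)$. They also stress that joint privacy is stronger than the two marginal constraints, one on $\bm\Theta$ and one on $\bm S$.

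This paper studies the marginal constraint on $\bm S$ by itself. We call the problem TPIR-OSI, since \emph{only the side information} is private. It describes a user who does not regard the current request as sensitive but wants to disclose nothing about what it already has. Asking openly for the message does not work, because this reveals that the message is not in the cache.

Two lines of earlier work are close. The first is pliable index coding, introduced by Brahma and Fragouli \cite{BF}, in which a receiver accepts any message that it lacks. With a single database, an answer that hides $\bm S$ must contain a new message for every possible cache. The shortest such answer has the length of $\min\{M+1,K-M\}$ messages. This was shown for linear codes in \cite{BF} and for general codes by Liu and Tuninetti \cite{LT}. Obead, Lin and Rosnes \cite{OLR} used this connection to find the linear capacity of single-database pliable PIR with private, unidentified side information. The multi-database pliable PIR problem of \cite{OK} has no side information.

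The second line of work hides a variable that is correlated with the demand \cite{Samy,YE}. Ye and El Rouayheb \cite{YE} run PIR on a random set of messages that contains the demand and is independent of that variable. In our problem such a set needs $M+1$ elements, and running TPIR on it gives the rate $\Psi(T/N,M+1)$. Together with \cite{CWJ}, known methods therefore achieve $\Psi(T/N,\min\{M+1,K-M\})$, which tends to $1-T/N$ as $M$ and $K-M$ grow. We are not aware of an earlier converse for $T<N$.

Our first result is that the capacity of TPIR-OSI, in the model of Section \ref{sec:problem}, tends to $1-(T-1)/N$ as $M/K\to0$, provided $M\ge24(T-1)(N-T+1)$. The scheme almost always runs $(T-1)$-private retrieval, so that $T$ colluding databases do learn an index. On rare occasions it shows them a cached index instead. The converse has to differ from the recursion in \cite{CWJ}, because the demand can no longer be changed while the view of $T$ databases is held fixed. We fix $T-1$ queries and change the cache instead.

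Our second result gives exact capacities at finite $K$ when $T=1$ and $N\ge 2$. The capacity is $1-M/K$ for $K\ge(N+2)M$, and this threshold is sharp when $M$ divides $K$. For $M=1$ we find the capacity for all $K$.

Section \ref{sec:problem} defines the problem and Section \ref{sec:results} states the two theorems. They are proved in Sections \ref{sec:T1} and \ref{sec:T2}. Section \ref{sec:conclusion} lists what remains open.

{\it Notation:} We write $[z]=\{1,\dots,z\}$, $a^+=\max\{a,0\}$ and $V+j=V\cup\{j\}$. Messages, queries, answers and random indices are in bold, and a set in their subscript denotes a tuple, as in $\bm W_V=(\bm W_j)_{j\in V}$. Throughout,
\[
\mu=M/K,\qquad N'=N-T+1,
\]
and $o(\cdot)$ refers to growing message size with $K,M,N,T$ fixed.

\section{Problem Statement}\label{sec:problem}
Let $1\le M<K$ and $1\le T<N$. Each of $N$ databases stores the independent messages $\bm W_1,\dots,\bm W_K$, each uniform on $L$ bits. The user knows $\bm W_{\bm S}$, where $\bm S$ is a uniform $M$-subset of $[K]$. It wants $\bm W_{\bm\Theta}$, where $\bm\Theta$ is uniform on $[K]\setminus\bm S$.

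The user draws queries $\bm Q_1,\dots,\bm Q_N$ from finite sets, using $(\bm\Theta,\bm S)$ and private randomness. Thus
\begin{equation}\label{eq:indep}
I(\bm\Theta,\bm S,\bm Q_{[N]};\bm W_{[K]})=0 .
\end{equation}
Database $n$ returns $\bm A_n$, a function of $\bm Q_n$ and $\bm W_{[K]}$. Its length is $\ell_nL$ bits, where $\ell_n\ge0$ is determined by $\bm Q_n$. The model of \cite{CWJ} also allows the queries to depend on the cached contents. The scheme given there does not use this freedom, and we exclude it.

A scheme is feasible if
\begin{align}
\text{[Correctness]}\quad& H(\bm W_{\bm\Theta}\mid \bm A_{[N]},\bm Q_{[N]},\bm W_{\bm S},\bm S,\bm\Theta)=o(L),\label{eq:correct}\\
\text{[Privacy]}\quad& I(\bm S;\bm Q_\cT,\bm A_\cT,\bm W_{[K]})=0\quad\text{for all }\cT\subset[N],\ |\cT|=T.\label{eq:privacy}
\end{align}
By \eqref{eq:indep}, privacy says exactly that the law of $\bm Q_\cT$ given $\bm S=S$ does not depend on $S$. The expected download is $D=L\sum_n\E\ell_n$ and the rate is $\lim_{L\to\infty}L/D$. The capacity $\Cosi$ is the supremum of the rates of feasible schemes.

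The capacity is unchanged if the user is pliable, meaning that the scheme may itself choose the index outside $\bm S$ when it draws the queries. Indeed, take a pliable scheme and relabel the messages by a uniform permutation announced to all databases. The index it delivers is then uniform on $[K]\setminus\bm S$. Now draw the queries conditionally on that index being $\bm\Theta$. This leaves the joint law of $(\bm S,\bm Q_{[N]})$ unchanged, so it preserves privacy and download.

\section{Main Results}\label{sec:results}
\begin{theorem}\label{thm:1}
For TPIR-OSI with $1\le T<N$ and $1\le M<K$,
\begin{equation}\label{eq:all}
1-\frac{T-1}{N}-(T+1)3^T\frac MK\ \le\ \Cosi\ \le\ 1-\frac{T-1}{N}+\frac{T-1}{N(M+1)}+4T\frac MK .
\end{equation}
If $M\ge24(T-1)(N-T+1)$, then also
\begin{equation}\label{eq:sharp}
\Cosi\le 1-\frac{T-1}{N}+8T\frac MK .
\end{equation}
Hence, for fixed $N$ and $T$, $\Cosi\to1-\frac{T-1}{N}$ along every sequence with $M/K\to0$ and $M\ge24(T-1)(N-T+1)$.
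\end{theorem}

We make three observations.
\begin{enumerate}
\item The limit is the asymptotic capacity of TPIR-PSI with $T-1$ colluding databases. For $T=N-1$ it is $2/N$, twice the limit under joint privacy.
\item The cache size may stay constant as $K$ grows, but the lower bound on $M$ cannot simply be dropped. A pliable user can run TPIR \cite{SJT} on the first $M+1$ messages, and the resulting rate $\Psi(T/N,M+1)$ exceeds $N'/N$ whenever $(T/N)^{M+1}>1/N'$. For $T=N-1$ this holds if $M+1<N/2$. In that case our threshold $48(N-2)$ has the right order in $N$.
\item The scheme uses only the indices of the cached messages, whereas the converse lets the decoder use their contents. In the limit of Theorem \ref{thm:1}, the contents are therefore of no help.
\end{enumerate}

Without collusion we obtain exact formulas.

\begin{theorem}\label{thm:2}
For TPIR-OSI with $T=1$, $N\ge2$ and $1\le M<K$:
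\begin{enumerate}
\item[(a)] if $K\ge(N+2)M$, then $\Cosi=1-\frac MK$;
\item[(b)] if $K\le(N+1)M$, then $\Cosi>1-\frac MK$;
\item[(c)] if $M=1$, then $\Cosi=1-\frac{\min\{N,K-2\}}{NK}$.
\end{enumerate}
\end{theorem}

Two consequences are worth recording.
\begin{enumerate}
\item In the range of (a), a second database lowers the download from $M+1$ messages \cite{LT} to $K/(K-M)$ messages, and further databases bring no gain. The capacity decreases with $M$ in this range, while the capacity under joint privacy increases with $M$.
\item The scheme for (a) downloads only the desired message and cached messages. It thus satisfies database privacy with no common randomness. Under joint privacy this is impossible at any positive rate when $M<K-1$ \cite[Theorem 2]{CWJ}.
\end{enumerate}

\section{Proof of Theorem \ref{thm:1}}\label{sec:T1}
\subsection{Achievability}
The building block is the standard polynomial scheme for $(T-1)$-private retrieval; see, e.g., \cite{FGHK}. Let $\F$ be a finite field of characteristic two with distinct nonzero elements $\alpha_1,\dots,\alpha_N$, and let each message consist of $N'$ symbols of $\F$. A \emph{linear query} is a vector in $\F^{KN'}$. Its answer is its inner product with the stored symbols, and has length $L/N'$.

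Let $e_{j,i}$ be the unit vector of symbol $i$ of message $j$. Denote by $G_j$ the joint law of the linear queries
\begin{equation}
\bm Q_n=\sum_{i=0}^{T-2}\alpha_n^i\,\bm r_i+\sum_{i=1}^{N'}\alpha_n^{T-2+i}\,e_{j,i},\qquad n\in[N],
\end{equation}
where the $\bm r_i$ are independent uniform vectors. The $N$ answers are values of a polynomial of degree less than $N$ whose top $N'$ coefficients form $\bm W_j$, so they determine $\bm W_j$. Any $T-1$ of the queries are independent and uniform.

\subsubsection{Example with $(M,N,T)=(1,3,2)$}
Let $K\ge3$ and $\bm S=\{s\}$. If the user always drew from $G_{\bm\Theta}$, two databases would learn $\bm\Theta$, and they would never see the index $s$. We supply the missing views as follows.

With probability $\frac{K-1}{K+2}$ the user draws from $G_{\bm\Theta}$. Otherwise it picks a uniform database $n$ and sends the other two their components of a draw from $G_s$. It asks database $n$ for an unordered pair of whole messages. One of them is $\bm W_{\bm\Theta}$. The index of the other is $s$ with probability $2/K$, and is otherwise uniform outside $\{s,\bm\Theta\}$. This makes the pair uniform among all $\binom K2$ pairs.

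For every $j\in[K]$, two given databases now see their part of a draw from $G_j$ with probability $\frac1{K+2}$. In the remaining cases they see a uniform pair and an independent uniform vector. Their view is therefore independent of $s$. The rate is $\frac{2(K+2)}{3(K+5)}$, which tends to $2/3$. Under joint privacy the limit is $1/3$.

For general $M$, the pair would become a list of $M+1$ messages, and the overhead would be of order $M^2/K$. The next construction reduces it to order $M/K$.

\subsubsection{Arbitrary $(K,M,N,T)$}
We may assume $\mu\le1/4$, since otherwise the lower bound in \eqref{eq:all} is negative. A \emph{direct query} names a message and is answered by that whole message.

{\bf Scheme description.} We first define a \emph{cover procedure}. Its first step is XOR secret sharing, the basic example of bounded indistinguishability \cite{BIVW}. Fix $\bm S=S$.
\begin{enumerate}
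\item Choose $T+1$ databases uniformly. Assign them bits that are uniform subject to having an odd sum.
\item A database with bit $1$ gets a direct query for a uniform index outside $S$. A database with bit $0$ gets, with probability $\frac{\mu}{1-\mu}$, a direct query for a uniform index in $S$. All remaining databases get uniform linear queries. These choices are independent. The user takes $\bm\Theta$, which has the required law, as the index for the first database with bit $1$.
\item If exactly one database has a direct query, choose a fresh uniform $j\in S$. Replace the other $N-1$ queries by their components of a fresh draw from $G_j$.
\end{enumerate}
The probability that a given database is the only one with a direct query is
\[
p=\frac{T+1}{N}\left(\frac{1-2\mu}{2(1-\mu)}\right)^T .
\]
Put $\kappa=\frac{\mu}{(N-T)p}$. With probability $\frac{1-\mu}{1-\mu+\kappa}$ the user draws the queries from $G_{\bm\Theta}$. Otherwise it runs the cover procedure. Some bit always equals $1$, so $\bm W_{\bm\Theta}$ is recovered without error in both cases.

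{\bf Privacy.} Fix a set $\cT$ of $T$ databases. Any $T$ of the bits are independent and uniform. After Step 2, a database with a uniform bit has a direct query for any given index, inside or outside $S$, with the same probability $\frac1{2(K-M)}$. Hence the law $\Pi^\cT$ of the queries of $\cT$ after Step 2 does not depend on $S$.

Let $G_j^\cT$ be the marginal of $G_j$ on $\cT$, and let $U^\cT$ be the law of $T$ independent uniform linear queries. Suppose that $n$ is the only database with a direct query. If $n\in\cT$, Step 3 does not change the law of the view of $\cT$, because $T-1$ components of $G_j$ are independent and uniform. For each of the $N-T$ other values of $n$, Step 3 replaces $U^\cT$ by $\frac1M\sum_{j\in S}G_j^\cT$. So the law of $\bm Q_\cT$ given $\bm S=S$, multiplied by $1-\mu+\kappa$, is
\[
\frac1K\sum_{j\notin S}G_j^\cT+\kappa\Pi^\cT+\kappa(N-T)p\Big(\frac1M\sum_{j\in S}G^\cT_j-U^\cT\Big)
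=\frac1K\sum_{j=1}^KG_j^\cT+\kappa\Pi^\cT-\mu U^\cT .
\]
The right side does not depend on $S$.

{\bf Rate calculation.} Since $(N-T)p\le1$, we have $\kappa\ge\mu$, so the cover procedure is used with probability at most $\kappa$. Since $\mu\le1/4$ and $N\le(N-T)(T+1)$, we have $\kappa\le3^T\mu$. There are always at most $N$ linear queries, and the cover procedure makes at most $T+1$ direct queries. Therefore
\[
\frac DL\le\frac N{N'}+(T+1)3^T\mu .
\]
The lower bound in \eqref{eq:all} follows from $\frac1{a+b}\ge\frac1a-b$, which holds for $a\ge1$ and $b\ge0$.

\subsection{Converse}
Once $T-1$ queries are fixed, privacy determines the law of each other query, and hence the expected length of the other $N'$ answers. We are free to evaluate this length under any cache. We choose a cache that makes the $T-1$ fixed answers almost useless, so that the other answers must carry almost a whole message. This will give \eqref{eq:all}. Comparing two caches then removes the term in $1/(M+1)$ and gives \eqref{eq:sharp}.

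\subsubsection{Preliminaries}\label{sec:prelim}
For $\cN\subseteq[N]$, a realization $q_\cN$ of its queries, and $V\subseteq[K]$, define
\[
h_\cN(V)=\tfrac1LH(\bm A_\cN\mid\bm W_V,\bm Q_\cN=q_\cN),\qquad \ell_\cN=\sum_{n\in\cN}\ell_n .
\]
By \eqref{eq:indep}, further conditioning on $\bm S$, $\bm\Theta$ or other queries does not change $h_\cN$. This function is nonincreasing, with $h_\cN(\emptyset)\le\ell_\cN$ and $h_\cN([K])=0$. It is submodular, because $h_\cN(V)+|V|$ is the normalized joint entropy of $(\bm A_\cN,\bm W_V)$.

For a realization $(S,\theta,q_{[N]})$, let $\zeta\ge0$ be $\frac1LH(\bm W_\theta\mid\bm A_{[N]},\bm W_S)$, computed under that realization. Expanding $I(\bm W_\theta;\bm A_{[N]}\mid\bm W_S)$ in two ways and using \eqref{eq:correct} gives
\begin{equation}\label{eq:decode}
h_{[N]}(S)-h_{[N]}(S+\theta)=1-\zeta,\qquad\E\zeta=o(1).
\end{equation}
In particular $\Cosi\le1$, which settles both upper bounds of Theorem \ref{thm:1} for $T=1$.

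The caches we want may have fewer than $M$ elements. The next lemma shows that filling them up at random costs little. Its proof uses the acyclic ordering argument from index coding \cite{BBJK}.

\begin{lemma}\label{lem:pad}
Let $h$ be a nonincreasing submodular function on the subsets of a finite set $\Omega$. For disjoint sets $P_1,\dots,P_m\subseteq\Omega$ and arbitrary $j_1,\dots,j_m\in\Omega$,
\begin{equation}\label{eq:pad1}
\sum_{i=1}^m\big[h(\{j_i\})-h(P_i+j_i)\big]\le2\big[h(\emptyset)-h(\Omega)\big].
\end{equation}
If $\Omega=[K]$ and $\bm P$ is a uniform $M$-subset of $[K]$, then
\begin{equation}\label{eq:pad2}
\E\max_{j\in[K]}\big[h(\{j\})-h(\bm P+j)\big]\le4\mu\big[h(\emptyset)-h(\Omega)\big].
\end{equation}
\end{lemma}
\begin{proof}
Draw an arc $i\to i'$ if $i'\ne i$ and $j_i\in P_{i'}$. Out-degrees are at most one, so the cycles are disjoint. Put one vertex of each cycle in a first class and all other vertices in a second class. Neither class contains a cycle.

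Order a class so that every arc inside it points to an earlier vertex. Let $V_i$ be $\Omega$ with $P_i$ and all later sets of the class removed. Then $j_i\in V_i\cup P_i$. Submodularity for $V_i+j_i$ and $P_i+j_i$, followed by monotonicity, gives
\[
h(\{j_i\})-h(P_i+j_i)\le h(V_i+j_i)-h(V_i\cup P_i)\le h(V_i)-h(V_i\cup P_i).
\]
Over the class, the right sides telescope to at most $h(\emptyset)-h(\Omega)$. Adding the two classes proves \eqref{eq:pad1}. For \eqref{eq:pad2}, take $m=\lfloor K/M\rfloor\ge\frac1{2\mu}$ uniformly random disjoint $M$-sets, and let $j_i$ be the maximizer for $P_i$.
\end{proof}

\subsubsection{Converse for Arbitrary $M$}
Let $T\ge2$. Fix a set $\cU$ of $T-1$ databases, and let $\cR=[N]\setminus\cU$, so that $|\cR|=N'\ge2$. Fix a realization $q$ of $\bm Q_\cU$ with positive probability. Write
\[
u=h_\cU,\qquad \delta_j(V)=u(V)-u(V+j),\qquad f_n=h_{\cU+n}-u\quad(n\in\cR).
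\]
Submodularity gives $\sum_j\delta_j(V)\le u(V)\le\ell_\cU$. The quantity $f_n(V)$ is the normalized entropy of $\bm A_n$ given $(\bm A_\cU,\bm W_V)$. It is nonincreasing in $V$, lies in $[0,\ell_n]$, and depends on the queries only through $q$ and $\bm Q_n$. Define
\begin{gather*}
x=\E[\ell_\cR\mid q]-1,\qquad y=\sum_{n\in\cR}\E[(\ell_n-1)^+\mid q],\\
\beta=\sum_{S}\E[\zeta\mid S,q]+4\mu\sum_{n\in\cR}\E[\ell_\cU+\ell_n\mid q].
\end{gather*}
Our aim is a lower bound on $x$. The term $y$ will account for unusually long answers, and $\beta$ collects the errors.

For $Z\subseteq[K]$ with $|Z|\le M$, define an experiment $\cE(Z)$ as follows. Draw a uniform $M$-set $\bm P$. By a fixed rule, choose an $M$-set $S$ with $Z\subseteq S\subseteq Z\cup\bm P$. Then draw $(\bm\Theta,\bm Q_\cR)$ from its law in the scheme given $\bm S=S$ and $\bm Q_\cU=q$. Privacy guarantees that this condition has positive probability. Note that $\bm\Theta\notin Z$.

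Privacy for the set $\cU+n$ has the following consequence.
\begin{quote}
$(*)$ For each $n\in\cR$, the query $\bm Q_n$ in $\cE(Z)$ is independent of $\bm P$. Its law is that of $\bm Q_n$ given $\bm Q_\cU=q$, whatever $Z$ is.
\end{quote}
We will not need the joint law of $\bm Q_\cR$, which may depend on $Z$. In $\cE(Z)$ define the random variables
\[
\xi=\zeta+\sum_{n\in\cR}\max_j\big[h_{\cU+n}(Z+j)-h_{\cU+n}((Z\cup\bm P)+j)\big],\qquad
s=\ell_\cR-1+\delta_{\bm\Theta}(Z)+\xi .
\]

\begin{lemma}\label{lem:slack}
In $\cE(Z)$ we have $\xi\ge0$ and $\E\xi\le\beta$. Moreover,
\begin{gather}
s\ge\ell_n-f_n(Z)+f_n(Z+\bm\Theta)\ge0\qquad\text{for every }n\in\cR,\label{eq:point}\\
y\le\E s\le x+\E\delta_{\bm\Theta}(Z)+\beta.\label{eq:mean}
\end{gather}
\end{lemma}
\begin{proof}
Monotonicity gives $\xi\ge0$. By $(*)$, we can apply \eqref{eq:pad2} to $h_{\cU+n}(Z\cup\cdot)$ for each value of $\bm Q_n$. This gives $\E\xi\le\beta$.

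Since $Z\subseteq S\subseteq Z\cup\bm P$,
\[
h_{[N]}(S)\le u(Z)+\sum_{n'\in\cR}f_{n'}(Z),\qquad
h_{[N]}(S+\bm\Theta)\ge h_{\cU+n}(Z+\bm\Theta)-(\xi-\zeta).
\]
Substituting in \eqref{eq:decode} yields
\[
1-\xi\le\delta_{\bm\Theta}(Z)+\sum_{n'\in\cR}f_{n'}(Z)-f_n(Z+\bm\Theta).
\]
Using $f_{n'}\le\ell_{n'}$ for $n'\ne n$ proves \eqref{eq:point}. It follows that $s\ge(\ell_\cR-1)^+\ge\sum_{n\in\cR}(\ell_n-1)^+$. Taking expectations here and in the definition of $s$, and using $(*)$, proves \eqref{eq:mean}.
\end{proof}

There is a set $Z$ with $|Z|\le M$ and $\max_j\delta_j(Z)\le\ell_\cU/(M+1)$. Otherwise we could add $M+1$ indices one at a time and lower $u$ by more than $\ell_\cU$. This is the decoding chain argument of \cite{LT}. For this $Z$, \eqref{eq:mean} gives
\begin{equation}\label{eq:one}
x\ge y-\frac{\ell_\cU}{M+1}-\beta .
\end{equation}

Let a bar denote the average over $q$ and over a uniform choice of $\cU$, and put $d=D/L$. Then
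\begin{equation}\label{eq:avg}
\bar x=\frac{N'}Nd-1,\qquad\bar\ell_\cU=\frac{T-1}Nd,\qquad
\bar\beta=\binom KM\E\zeta+4\mu\frac{N'T}{N}d\le4T\mu d+o(1).
\end{equation}
For $\bar\beta$ we used that $\bm Q_\cU$ is independent of $\bm S$. Averaging \eqref{eq:one} and dropping $\bar y\ge0$ gives
\[
1\le d\left(\frac{N'}N+\frac{T-1}{N(M+1)}+4T\mu\right)+o(1).
\]
This is the upper bound in \eqref{eq:all}.

\subsubsection{Converse for $M\ge24(T-1)(N-T+1)$}
By \eqref{eq:point}, if $s$ is small, then each answer in $\cR$ is nearly determined by $\bm A_\cU$, $\bm W_Z$ and the desired message. We will see that a query with a substantial answer then points to a single demand, under either of two suitable caches. If the second cache contains the likeliest demands under the first, those demands must have been rare. But $\bm A_\cU$ can say little about a demand that is spread over many indices. The next lemma makes this precise. Put
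\[
\varepsilon=\frac1{6N'},\qquad k=8(T-1)N',\qquad\text{so that}\quad k\varepsilon=\tfrac43(T-1),\quad 3k\le M .
\]

\begin{lemma}\label{lem:two}
If $\ell_\cU\le k\varepsilon$, then $x\ge y/9-2\beta$.
\end{lemma}
\begin{proof}
{\it Step 1: two caches.} Call $Z$ \emph{flat} if $u(Z)-u(Z+j+j')\le\varepsilon$ for all $j,j'\in[K]$, equal or not. Any set can be enlarged to a flat set by repeatedly adding a violating pair, and each addition lowers $u$ by more than $\varepsilon$. This is the usual entropy decrement argument; compare \cite{RT}.

Enlarge $\emptyset$ in this way to a flat set $Z_0$. Put $\omega_n=(\ell_n-\varepsilon)^+$ and define
\[
w^0_j=\sum_{n\in\cR}\E_0\big[\omega_n\mathbf 1\{\bm\Theta=j\}\big],
\]
where $\E_0$ refers to $\cE(Z_0)$. Let $V$ consist of $k$ indices with the largest values of $w^0_j$. Enlarge $Z_0\cup V$ to a flat set $Z_1$, and define $\E_1$ and $w^1_j$ from $\cE(Z_1)$ in the same way. As $u(\emptyset)\le k\varepsilon$, at most $k$ pairs are added in the two enlargements together. Hence $|Z_0|\le|Z_1|\le3k\le M$, and both experiments are defined. Put $\sigma=\E_0s+\E_1s$.

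{\it Step 2: the two weightings are close.} Fix $n\in\cR$. By $(*)$ we can couple the two experiments so that they have the same $\bm Q_n$, and hence the same $\ell_n$ and $f_n$. Write $\bm\Theta_i$ and $s_i$ for the variables of $\cE(Z_i)$.

Suppose that $\bm\Theta_0\ne\bm\Theta_1$. The sets $B_0=Z_1+\bm\Theta_0$ and $B_1=Z_1+\bm\Theta_1$ then intersect in $Z_1$. Since $u+f_n$ is submodular and $f_n\ge0$,
\begin{align*}
f_n(Z_1)&\le f_n(B_0)+f_n(B_1)+u(B_0)+u(B_1)-u(Z_1)-u(B_0\cup B_1)\\
&\le f_n(Z_0+\bm\Theta_0)+f_n(Z_1+\bm\Theta_1)+\varepsilon .
\end{align*}
The second line uses monotonicity and the flatness of $Z_1$. Applying \eqref{eq:point} in both experiments, we get
\[
\ell_n-\varepsilon\le f_n(Z_0+\bm\Theta_0)+\big[\ell_n-f_n(Z_1)+f_n(Z_1+\bm\Theta_1)\big]\le s_0+s_1 .
\]
Thus $\omega_n\mathbf 1\{\bm\Theta_0\ne\bm\Theta_1\}\le s_0+s_1$ always holds. Take expectations, using a separate coupling for each $n$, and sum over $n$. This gives
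\begin{equation}\label{eq:tv}
\Big|\sum_{j\in J}(w^0_j-w^1_j)\Big|\le N'\sigma\qquad\text{for every }J\subseteq[K].
\end{equation}

{\it Step 3: the demand is spread out.} For $j\in V$ we have $w_j^1=0$, because $V\subseteq Z_1$. So \eqref{eq:tv} gives $\sum_{j\in V}w_j^0\le N'\sigma$. By the choice of $V$, it follows that $w_j^0\le N'\sigma/k$ for $j\notin V$. Hence $v_j=\min\{w^0_j,w^1_j\}$ is at most $N'\sigma/k$ for every $j$. By \eqref{eq:tv}, we also have $\sum_j(w^i_j-v_j)\le N'\sigma$ for $i=0,1$. Since $\sum_j\delta_j(Z_i)\le k\varepsilon$ and $0\le\delta_j(Z_i)\le\varepsilon$,
\begin{equation}\label{eq:gain}
\sum_jw^i_j\,\delta_j(Z_i)\le\frac{N'\sigma}k\,k\varepsilon+N'\sigma\varepsilon=\frac\sigma3 .
\end{equation}

{\it Step 4: conclusion.} In either experiment, $s\ge0$ implies $\ell_\cR\ge1-\varepsilon-\xi$. Since $N'\ge2$,
\[
\sum_{n\in\cR}\omega_n\ge1-(N'+1)\varepsilon-\xi\ge\tfrac34-\xi .
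\]
Multiply by $\delta_{\bm\Theta}(Z_i)\in[0,\varepsilon]$, take expectations, and use \eqref{eq:gain}. We obtain $\frac34\E_i\delta_{\bm\Theta}(Z_i)\le\frac\sigma3+\varepsilon\beta$, and therefore $\E_i\delta_{\bm\Theta}(Z_i)\le\frac49\sigma+\beta$. Adding \eqref{eq:mean} for the two experiments now gives
\[
2y\le\sigma\le2x+\tfrac89\sigma+4\beta .
\]
Hence $x\ge\sigma/18-2\beta\ge y/9-2\beta$.
\end{proof}

It remains to treat realizations $q$ with long answers. Put $z=\sum_{n\in\cU}(\ell_n-1)^+$. If $\ell_\cU>\frac43(T-1)$, then $z\ge\ell_\cU-(T-1)\ge\ell_\cU/4$. We use \eqref{eq:one} in this case and Lemma \ref{lem:two} otherwise. For every $\cU$ and $q$, this gives
\[
x\ge\frac y9-\frac{4z}{M+1}-2\beta .
\]
With $b=\frac1N\sum_{n=1}^N\E(\ell_n-1)^+$, we have $\bar y=N'b$ and $\bar z=(T-1)b$. Since
\[
\frac{4(T-1)}{M+1}\le\frac1{6N'}\le\frac{N'}9,
\]
averaging yields $\bar x\ge-2\bar\beta$. By \eqref{eq:avg}, this means $1\le d\,(N'/N+8T\mu)+o(1)$. This proves \eqref{eq:sharp} and completes the proof of Theorem \ref{thm:1}.

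\section{Proof of Theorem \ref{thm:2}}\label{sec:T2}
\subsection{Achievability}
\paragraph{Single messages.} Let $K\ge2M$. The user asks a uniformly chosen database for $\bm W_{\bm\Theta}$. With probability $\frac M{K-M}$ it also asks a different, uniformly chosen database for a uniformly chosen cached message. The other databases return nothing. Each database is asked for any given message, cached or not, with probability $\frac1{N(K-M)}$. The scheme is therefore private, and its rate is $1-\mu$. This gives the lower bound in (a), and in (c) for $K\ge N+2$.

\paragraph{Sums of two messages.} Suppose that
\[
\tau=\frac{(N-1)(M-1)}{2(K-M)}\le1,
\]
which holds if $M=1$ or $K\ge NM$. As in \cite{Shah,TSC}, each message has $N-1$ symbols and the answers share one interfering symbol. As in \cite{TSC}, a database is sometimes left idle.

With $\F$ and $\alpha_1,\dots,\alpha_N$ as before, put $\bm W_j(\alpha)=\sum_{i=1}^{N-1}\bm W_{j,i}\alpha^i$. A query is an unordered pair $\{(j,\alpha),(j',\alpha')\}$ with $j\ne j'$ and $\alpha,\alpha'\in\{\alpha_1,\dots,\alpha_N\}$. Its answer is $\bm W_j(\alpha)+\bm W_{j'}(\alpha')$.

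The user takes $j=\bm\Theta$ and assigns the $N$ values of $\alpha$ to the databases by a uniform permutation. All databases get the same $(j',\alpha')$, with $\alpha'$ uniform. There are two modes, and $\pi$ is chosen so that their probabilities sum to one.
\begin{enumerate}
\item With probability $\pi\binom{K-M}2$, the index $j'$ is uniform outside $\bm S+\bm\Theta$. The $N$ answers determine the polynomial $\bm W_{\bm\Theta}(\cdot)+\bm W_{j'}(\alpha')$, and hence $\bm W_{\bm\Theta}$.
\item With probability $\pi M(K-M)\frac N{N-1}$, the index $j'$ is uniform in $\bm S$. The constant term is now known, so $N-1$ answers suffice, and a uniformly chosen database is left out. With probability $\tau$, that database is instead asked about a uniform pair of cached messages at independent uniform points. Otherwise it returns nothing.
\end{enumerate}
A given database sees any given pair $\{j,j'\}$ with probability $\pi$, whether the pair has zero, one or two elements in $\bm S$. The two points it sees are independent and uniform. So the scheme is private. Its rate is
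\begin{equation}\label{eq:pairs}
\frac{N-1}{N\pi\binom K2}=\frac{(1-\frac1N)\binom{K-M}2+M(K-M)}{\binom K2}
=(1-\mu)\left(1+\frac{(N+1)M+1-K}{N(K-1)}\right).
\end{equation}

For $M=1$ this equals $1-\frac{K-2}{NK}$, which completes the lower bound in (c). For $NM\le K\le(N+1)M$ it exceeds $1-\mu$. For $K<NM$, the jointly private scheme of \cite[Theorem 1]{CWJ} has rate $\Psi(1/N,K-M)>1-1/N>1-\mu$. This proves (b).

\subsection{Converse}
We use the notation of Section \ref{sec:prelim} and write $h_n=h_{\{n\}}$. Since $\max_nh_n\le h_{[N]}\le\sum_nh_n$, equation \eqref{eq:decode} implies
\begin{equation}\label{eq:sum}
1-\zeta\le\sum_{n=1}^N\Big[h_n(\bm S)-\frac1N\min_{j\notin\bm S}h_n(\bm S+j)\Big].
\end{equation}
The $n$th term depends only on $\bm Q_n$ and $\bm S$, and these are independent. Fix $n$ and a value of $\bm Q_n$, and write $h=h_n$. We bound the average of this term over a uniform $\bm S$.

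Let $m=\lfloor K/M\rfloor$, which is at least $2$ in cases (a) and (c). Partition $[K]$ uniformly at random into $M$-sets $P_1,\dots,P_m$ and a remainder $P_0$, which may be empty. For $0\le v\le m$ and $J\subseteq\{0,\dots,m\}$, put
\[
a_v=h(\emptyset)-h(P_v)\ge0,\qquad c=h(\emptyset)-\sum_{v=0}^ma_v,\qquad
g(J)=h\Big(\bigcup_{v\in J}P_v\Big)+\sum_{v\in J}a_v .
\]
The function $g$ is submodular. It is also nonincreasing, because adding $P_v$ to a disjoint set lowers $h$ by at least $a_v$. It equals $h(\emptyset)$ on the empty set and on singletons, and $h(\emptyset)-c$ on the full set. In particular, $0\le c\le h(\emptyset)$.

For $i\in[m]$, let $t(i)\ne i$ be the index of a block that contains a minimizer of $h(P_i+j)$ over $j\notin P_i$. Apply \eqref{eq:pad1} to $g$, with the sets $\{i\}$ and the elements $t(i)$. This gives
\[
\sum_{i=1}^m\big[h(\emptyset)-h(P_i\cup P_{t(i)})-a_i-a_{t(i)}\big]\le2c .
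\]
Since $h(\emptyset)-a_i-a_{t(i)}\ge c$, we obtain
\begin{equation}\label{eq:interf}
\sum_{i=1}^m\min_{j\notin P_i}h(P_i+j)\ge\sum_{i=1}^mh(P_i\cup P_{t(i)})\ge(m-2)c .
\end{equation}

By submodularity, the mean of $h(\emptyset)-h(P)$ over all sets $P$ of size $r$ is a convex function of $r$. It vanishes at $r=0$, so $\E a_0\le\frac{K-mM}M\E a_1$. Hence
\[
h(\emptyset)-\E c=m\E a_1+\E a_0\le\E a_1/\mu .
\]
Each $P_i$ with $i\ge1$ has the law of $\bm S$. Thus $\E h(\bm S)=h(\emptyset)-\E a_1\le(1-\mu)h(\emptyset)+\mu\E c$. Combining this with \eqref{eq:interf},
\begin{equation}\label{eq:final}
\E\Big[h(\bm S)-\frac1N\min_{j\notin\bm S}h(\bm S+j)\Big]\le(1-\mu)h(\emptyset)+\Big(\mu-\frac{m-2}{mN}\Big)\E c .
\end{equation}

If $K\ge(N+2)M$, then $\frac{m-2}{mN}\ge\frac1m\ge\mu$, so the right side of \eqref{eq:final} is at most $(1-\mu)\ell_n$. Taking expectations in \eqref{eq:sum} gives $1-o(1)\le(1-\mu)D/L$. This proves the upper bound in (a), and in (c) for $K\ge N+2$.

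If $M=1$ and $K\le N+1$, then $m=K$ and the coefficient of $\E c$ is positive. Since $c\le h(\emptyset)\le\ell_n$, the right side of \eqref{eq:final} is at most $(1-\frac{K-2}{NK})\ell_n$. The remaining upper bound in (c) follows in the same way.

\section{Conclusion}\label{sec:conclusion}
Suppose that the cache holds at least $24(T-1)(N-T+1)$ messages and is a vanishing fraction of the library. Then hiding it from $T$ databases costs, in the limit, as much as hiding a demand from $T-1$ databases. Without collusion, occasionally downloading a cached message is exactly optimal once $K\ge(N+2)M$.

Several cases remain open. For $T\ge2$ and $M$ below the threshold, our bounds differ by $\frac{T-1}{N(M+1)}$ as $K\to\infty$. For $T\ge2$ we also do not know the capacity when the cache is a fixed fraction of the library. For $T=1$ and $M\ge2$, the exact capacity is open in general when $K<(N+2)M$. Finally, our converses do not cover multiple rounds, or queries that depend on the cached contents.

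\begin{thebibliography}{99}
\bibitem{Chor} B.~Chor, E.~Kushilevitz, O.~Goldreich, and M.~Sudan, ``Private information retrieval,'' \emph{Journal of the ACM}, vol.~45, no.~6, 1998.
\bibitem{SJ} H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, 2017.
\bibitem{SJT} H.~Sun and S.~A. Jafar, ``The capacity of robust private information retrieval with colluding databases,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~4, 2018.
\bibitem{Kadhe} S.~Kadhe, B.~Garcia, A.~Heidarzadeh, S.~El~Rouayheb, and A.~Sprintson, ``Private information retrieval with side information,'' arXiv:1709.00112.
\bibitem{CWJ} Z.~Chen, Z.~Wang, and S.~A. Jafar, ``The capacity of $T$-private information retrieval with private side information,'' arXiv:1709.03022.
\bibitem{BF} S.~Brahma and C.~Fragouli, ``Pliable index coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~11, 2015.
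\bibitem{LT} T.~Liu and D.~Tuninetti, ``Tight information theoretic converse results for some pliable index coding problems,'' arXiv:1810.02451.
\bibitem{OLR} S.~A. Obead, H.-Y. Lin, and E.~Rosnes, ``Single-server pliable private information retrieval with side information,'' arXiv:2305.06857.
\bibitem{OK} S.~A. Obead and J.~Kliewer, ``Pliable private information retrieval,'' arXiv:2206.05759.
\bibitem{Samy} I.~Samy, M.~A. Attia, R.~Tandon, and L.~Lazos, ``Latent-variable private information retrieval,'' in \emph{Proc. IEEE ISIT}, 2020.
\bibitem{YE} F.~Ye and S.~El~Rouayheb, ``Intermittent private information retrieval with application to location privacy,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~40, no.~3, 2022.
\bibitem{FGHK} R.~Freij-Hollanti, O.~Gnilke, C.~Hollanti, and D.~Karpuk, ``Private information retrieval from coded databases with colluding servers,'' arXiv:1611.02062.
\bibitem{BIVW} A.~Bogdanov, Y.~Ishai, E.~Viola, and C.~Williamson, ``Bounded indistinguishability and the complexity of recovering secrets,'' in \emph{Proc. CRYPTO}, 2016.
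\bibitem{BBJK} Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, 2011.
\bibitem{RT} P.~Raghavendra and N.~Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{Proc. ACM-SIAM SODA}, 2012.
\bibitem{Shah} N.~Shah, K.~Rashmi, and K.~Ramchandran, ``One extra bit of download ensures perfectly private information retrieval,'' in \emph{Proc. IEEE ISIT}, 2014.
\bibitem{TSC} C.~Tian, H.~Sun, and J.~Chen, ``Capacity-achieving private information retrieval codes with optimal message size and upload cost,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~11, 2019.
\end{thebibliography}
\end{document}
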